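# DiRe Committees Rule by Rule: Tight Complexity for Decomposable Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The DiRe model asks for a highest-scoring committee that meets lower bounds on candidate groups, defined by $\mu$ attributes, and on voter populations, defined by $\pi$ attributes. Feasibility alone is NP-hard when $\mu\ge3$ or $\pi\ge1$. In the remaining cases the known classification shows that separable rules are easy and that *some* submodular rules are hard, and it leaves open which ones.

We answer this question for decomposable committee scoring rules. This class contains every OWA-based rule, and in particular Chamberlin–Courant with any scoring vector. For $\pi=0$ and $\mu\le2$ we define an explicit quantity $\tau_\mu(m)$, where $m$ is the number of candidates, and solve every instance $\mathcal I$ in time $|\mathcal I|^{O(\tau_\mu(m))}$. Under the almost-everywhere randomized Exponential Time Hypothesis, this exponent is optimal up to a constant factor. Hence a rule is tractable exactly when $\tau_\mu$ is bounded. We also give a criterion for NP-hardness. For $\mu=0$, the general lower bounds use randomized reductions and assume that the scores are polynomially well scaled. The classification reveals rules that are tractable without constraints but NP-hard with one attribute, as well as natural rules of intermediate complexity.

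## 1 Introduction

A committee is often required to include candidates from several groups, and to include some favorites of several voter populations. Relia [1] combined these requirements in the DiRe Committee Winner Determination problem, $(\mu,\pi,\mathtt f)$-DRCWD, where $\mathtt f$ is the voting rule. The main result of [1] classifies its complexity. For separable $\mathtt f$, the problem is in P if $\mu\le2$ and $\pi=0$, and is NP-hard otherwise. For monotone submodular $\mathtt f$, it is stated to be NP-hard even without attributes.

The last statement is proved for one family of rules, namely Chamberlin–Courant (CC) with a scoring vector satisfying $s_1=s_2>s_3$. The classification for other vectors and other rules is posed as an open problem in [1]. Submodularity does not decide the answer.

**Example 1.** Each of $n$ voters vetoes her last $t=\lfloor\sqrt m\rfloor$ candidates. She gives a committee one point unless she vetoes all $k$ of its members. This CC rule is monotone, submodular and not separable. A random committee fails a given voter with probability at most $m^{-k/2}$. If $n<m^{k/2}$, then some committee satisfies everyone, and the method of conditional expectations finds it. Otherwise there are at most $m^k\le n^2$ committees, and we try them all. So the rule is computable in polynomial time. However, one candidate attribute makes it NP-hard (Corollary 2).

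Two quantities govern this behavior. The first is the number of committees that lie at a point where a voter's score fails to be linear. The second is, roughly, the number of voters needed to steer the winner to such a point. Diversity constraints can do the steering in place of voters.

**Contributions.** We replace the single submodular entry in the classification of [1] with a classification of all decomposable rules, submodular or not (Theorem 1).

- For $\pi=0$ and $\mu\le2$, we give a deterministic algorithm for every such rule.
- We prove a conditional lower bound that matches its exponent up to a constant factor, and we give a criterion for NP-hardness. For $\mu\in\{1,2\}$ the reduction is deterministic and places no restriction on the sizes of the scores. For $\mu=0$ it is randomized and assumes well-scaled scores.
- We apply the result to CC with general scoring vectors, to OWA rules with Borda scores, and to top-$k$-counting rules (Section 6).

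Monroe's rule, which is also named in the open problem of [1], is outside the class that we treat.

## 2 Related Work

**Constrained Multiwinner Elections.** Bredereck et al. [3] and Celis et al. [4] showed that, for separable scores, the difficulty of diversity constraints begins at three groups per candidate. Relia [1] added representation constraints, and later removed assumptions on the attributes in the separable case [2]. Chekuri et al. [11] study approximation for submodular objectives over bipartite perfect matchings, which corresponds to two attributes. In their setting the objective is part of the input. We fix the rule and ask for exact solutions.

**Unconstrained Multiwinner Elections.** CC is NP-hard with approval scores [8] and with Borda scores [9]. Sornat et al. [10] give fine-grained bounds for it. Skowron et al. [7] prove hardness for many OWA vectors. Their Table 1 leaves open the arithmetic, geometric and Hurwicz vectors with Borda scores. Faliszewski et al. [5] introduced decomposable rules and observed that the class contains both easy and hard rules.

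The closest predecessor of our classification is the study of top-$k$-counting rules in [6]. It gives a polynomial algorithm when the counting function is linear except within a constant distance of $k$. It also proves NP-hardness for a class of functions in which this distance is linear in $k$.

**Classifications over Scoring Rules.** Dichotomies over single-winner scoring rules are known for manipulation [12] and for possible winners [13, 14]. We know of no counterpart for winner determination under decomposable rules.

**Techniques.** Treating a few exceptional committees separately is the idea behind the algorithms in [6]. We combine it with Lawler's partition of a solution space [15]. Cancelling scores by cyclic shifts and padding with dummy candidates are standard devices, which appear for instance in [1] and [7]. The quasi-polynomial behavior of dense covering problems is familiar from [16].

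## 3 Preliminaries and Notation

**Multiwinner Elections.** There is a set $C$ of $m$ candidates and an explicit list of $n$ voters, each of whom ranks $C$. A committee is a subset of $C$ of size $k$, where $1\le k<m$. We write $|\mathcal I|\ge nm$ for the size of an instance. Logarithms are binary.

**Multiwinner Voting Rules.** A *decomposable rule* [5] specifies, for each $m$ and $k$, nonincreasing functions $\gamma_1,\dots,\gamma_k:[m]\to\mathbb Q$. A voter who ranks the members of $W$ at positions $i_1<\dots<i_k$ gives $W$ the score $\sum_j\gamma_j(i_j)$. The sum of these scores over all voters is $\mathtt f(W)$. The rule is fixed, and its functions are computable in time polynomial in $m$.

OWA-based rules have $\gamma_j(i)=\lambda_js_i$, for a nonnegative vector $\lambda$ and a scoring vector $s$. The choice $\lambda=(1,\dots,1)$ gives separable rules, and $\lambda=(1,0,\dots,0)$ gives CC.

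For $a\in[m-1]$, put
$$\omega_a(j)=\gamma_j(a)-\gamma_j(a+1)\ge0,\qquad \Phi_a(x)=\sum_{j\le x}\omega_a(j).$$
Let $x_{v,a}(W)$ be the number of members of $W$ among the first $a$ candidates of voter $v$. Since $i_j\le a$ exactly when $j\le x_{v,a}(W)$, telescoping gives
$$\mathtt f(W)=\text{const}+\sum_v\sum_{a=1}^{m-1}\Phi_a\big(x_{v,a}(W)\big).\tag{1}$$

**Counting Committees.** The number of committees with $x_{v,a}(W)=x$ is
$$h_a(x)=\binom ax\binom{m-a}{k-x}.$$
The support of $h_a$ is an interval of at most $m$ integers. For consecutive points of the support,
$$\frac{h_a(x+1)}{h_a(x)}=\frac{(a-x)(k-x)}{(x+1)(m-a-k+x+1)}.\tag{2}$$
This ratio is strictly decreasing in $x$ and lies in $[m^{-2},m^2]$. In particular, $h_a$ is unimodal.

**Complexity Assumption.** Let $\operatorname{mc}(H)$ be the size of a maximum cut of a graph $H$. We write ETH\* for the following hypothesis.

> There is $c>0$ such that no bounded-error randomized algorithm solves Max-Cut on all $N$-vertex graphs in time $2^{cN}$ for infinitely many $N$.

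It follows from the almost-everywhere form of the randomized Exponential Time Hypothesis, by sparsification [17] and the standard linear-size reduction from 3-SAT. We use the almost-everywhere form because a rule may be hard only for a sparse set of values of $m$.

## 4 DiRe Committee Model and the Bends of a Rule

**Definition 1 ($(\mu,\pi,\mathtt f)$-DRCWD [1]).** Each of $\mu$ attributes partitions the candidates into groups, and each of $\pi$ attributes partitions the voters into populations. Every group $G$ has a bound $l^D_G\ge1$. Every population $P$ has a bound $l^R_P\ge1$ and a given winning committee $W_P$. A committee $W$ is *feasible* if $|W\cap G|\ge l^D_G$ for all $G$ and $|W\cap W_P|\ge l^R_P$ for all $P$. The task is to find a feasible committee maximizing $\mathtt f$, or to report that none exists.

NP-hardness refers to deciding whether some feasible committee reaches a given score.

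**Definition 2 (Steps and bends).** Fix $m$ and $k$.

- A pair $(a,j)$ is a *step* if $h_a(j-1)$ and $h_a(j)$ are positive. Its *increment* is $\omega_a(j)$. The step is *active* if its increment is positive.
- Let $\rho$ be the maximum of $h_a(j-1)/\binom mk$ over the active steps, or $0$ if there is none.
- A pair $(a,j)$ is a *bend* if $(a,j)$ and $(a,j+1)$ are steps and $\kappa=\omega_a(j+1)-\omega_a(j)\ne0$. It is *high* if $h_a(j+1)\le h_a(j)$, and *low* otherwise.

**Definition 3 (Volume, price and exponent).** The *volume* of a bend is $B=h_a(j)$. Its *price* is
$$R=\begin{cases}m/\rho&\text{if }\mu=0\text{ and the bend is low},\\ m&\text{otherwise.}\end{cases}$$
The *exponent* $\tau_\mu(m)$ is the maximum of $1$ and the numbers $\lfloor\log B/\log R\rfloor$, taken over all $k$ and all bends.

All these quantities are computable in time polynomial in $m$. Note that $\tau_1=\tau_2$.

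We multiply the scores by a positive number so that the largest increment is $1$, unless all increments are zero. The scores that one voter gives to two committees then differ by at most $m^2$.

**Definition 4 (Well-scaled rules).** The *resolution* $\eta$ of a high bend is $|\kappa|$. For a low bend, it is the minimum of $|\kappa|$ and all positive increments of steps. A rule is *well scaled* if all its bends have resolution at least $m^{-O(1)}$.

Every rule whose functions $\gamma_j$ take polynomially bounded integer values is well scaled. So is every rule that combines harmonic OWA weights with a polynomially bounded integer scoring vector.

## 5 Complexity Results

| Setting | Rule | Complexity |
|---|---|---|
| $\mu\ge3$ or $\pi\ge1$ | any decomposable | NP-hard (known; Prop. 1) |
| $\mu\in\{1,2\}$, $\pi=0$ | any decomposable | $\lvert\mathcal I\rvert^{\Theta(\tau_1(m))}$ (Thms. 2 and 3) |
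| $\mu=0$, $\pi=0$ | well-scaled decomposable | $\lvert\mathcal I\rvert^{\Theta(\tau_0(m))}$ (Thms. 2 and 4) |

*Table 1: Summary. The lower bounds in the last two rows assume ETH\* and are meant in the sense of Theorem 1(2).*

**Theorem 1.** *Let $\mathtt f$ be a decomposable rule and let $\mu\in\{0,1,2\}$. In parts 2 and 3, assume that $\mu\ge1$ or that $\mathtt f$ is well scaled. Then the following hold for $(\mu,0,\mathtt f)$-DRCWD.*

1. *It is solvable deterministically in time $|\mathcal I|^{O(\tau_\mu(m))}$.*
2. *Assume ETH\*. If $\tau_\mu$ is unbounded, then there is $\varepsilon>0$ such that no algorithm solves it in time $|\mathcal I|^{O(1)+\varepsilon\tau_\mu(m)}$.*
3. *Suppose that for some $\varepsilon>0$ and every large $m$, some $k$ has a bend with $\log B\ge R^\varepsilon$. Then it is NP-hard. The reduction is deterministic for $\mu\ge1$, and randomized with bounded error for $\mu=0$.*
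4. *Suppose that for every $\varepsilon>0$, all bends with $m$ large enough satisfy $\log B\le R^\varepsilon$. Then it is solvable in time $2^{|\mathcal I|^{o(1)}}$, and so is not NP-hard under ETH\*.*

**Corollary 1 (Classification of Complexity).** *Assume ETH\*. Let $\mathtt f$ be decomposable, and well scaled if $\mu=\pi=0$. Then $(\mu,\pi,\mathtt f)$-DRCWD is solvable in polynomial time if and only if $\pi=0$, $\mu\le2$ and $\tau_\mu$ is bounded.*

The corollary follows from Theorem 1 and Proposition 1 below. Separable rules have no bends, so it contains the tractable case of [1].

### 5.1 Tractable Case

We start with a standard flow argument; compare [3, 4].

**Lemma 1.** *Let $\mu\le2$ and $\pi=0$. Given rational weights on the candidates, and sets of prescribed and forbidden candidates, one can find in polynomial time a feasible committee of maximum weight that respects these sets, if one exists.*

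*Proof.* Treat a missing attribute as a single group with no bound. Join a source to each group of the first attribute, and join each group of the second attribute to a sink. Give these arcs the lower bounds $l^D_G$. Each candidate is an arc of capacity one between her two groups, carrying her weight. Fix its flow to $1$ if she is prescribed and to $0$ if she is forbidden. Integral flows of value $k$ correspond to the required committees, and a minimum-cost flow computation finds the best one. ∎

**Theorem 2.** *Let $\mu\le2$ and $\pi=0$. For an instance $\mathcal I$, let $B^*$ be the largest volume of a bend of price at most $nm^3$, at the values $m,k$ of the instance. Put $B^*=1$ if there is no such bend. Then $\mathcal I$ can be solved in time $B^*\cdot|\mathcal I|^{O(1)}$.*

*Proof.* Call $W$ *exceptional* if $h_a(x_{v,a}(W))\le B^*$ for some $v$ and $a$. The set $\mathcal X$ of exceptional committees has at most $nm^2B^*$ elements. We list it by choosing $v$, $a$ and $x$, and then choosing $x$ of the first $a$ candidates of $v$ and $k-x$ of the others. We evaluate every feasible committee in $\mathcal X$. It remains to deal with committees outside $\mathcal X$.

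**Case 1: $\mu\ge1$ or $nm^2\rho\ge1$.** Every bend has price at most $nm^3$, and hence volume at most $B^*$. The set $J_a=\{x:h_a(x)>B^*\}$ is an interval, and $(a,j)$ is not a bend for any $j\in J_a$. Therefore $\Phi_a$ is affine on $J_a$. By (1), outside $\mathcal X$ the function $\mathtt f$ equals a constant plus a sum of computable candidate weights.

Write committees as binary strings of length $m$. Classify the strings outside $\mathcal X$ by their shortest prefix that begins no string of $\mathcal X$. There are at most $m|\mathcal X|+1$ classes, and each consists of all strings with a given prefix. Lemma 1 finds the best feasible committee in each class. We return the best committee found, inside or outside $\mathcal X$.

**Case 2: $\mu=0$ and $nm^2\rho<1$.** Let $z_a$ be the smallest maximizer of $h_a$. Let $K$ be the value of (1) when every $x_{v,a}$ is replaced by $z_a$. Since $h_a(z_a)/\binom mk\ge1/m>\rho$, the pair $(a,z_a+1)$ is not an active step.

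Suppose that $x$ is in the support of $h_a$ and $\Phi_a(x)>\Phi_a(z_a)$. Let $(a,j+1)$ be the first active step with $j\ge z_a$. Then $z_a<j<x$, and $(a,j)$ is a step with increment zero. So $(a,j)$ is a high bend, and $h_a(x)\le h_a(j)\le B^*$. It follows that every committee outside $\mathcal X$ has score at most $K$.

Suppose instead that $\Phi_a(x)<\Phi_a(z_a)$. Then $x\le j-1<z_a$ for some active step $(a,j)$, and so $h_a(x)\le h_a(j-1)\le\rho\binom mk$. For a uniformly random committee, the expected number of pairs $(v,a)$ with $\Phi_a(x_{v,a})<\Phi_a(z_a)$ is therefore at most $nm^2\rho<1$.

After any set of membership decisions, each $x_{v,a}$ has a shifted hypergeometric distribution. The method of conditional expectations thus finds, in polynomial time, a committee with no such pair. Its score is at least $K$. Either this committee or the best committee in $\mathcal X$ is optimal. ∎

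### 5.2 Hardness Results

**NP-hard problem used.** We show that any bend of volume $B>m^2$ can encode Max-Cut on a graph $H$ with at most $(\log B)/24$ vertices. We first describe the part of the construction that does not depend on $\mu$.

**The two sides of a bend.** For a bend $(a,j)$, put
$$p=j,\qquad q=a-j,\qquad r=k-j,\qquad u=m-a-k+j.$$
These four integers are positive, and $B=\binom{p+q}p\binom{r+u}r$. The pair $(p,q)$ counts members and non-members in the first $a$ positions. The pair $(r,u)$ counts them in the remaining positions.

Choose one of the two pairs, written $(p',q')$, with $\binom{p'+q'}{p'}\ge\sqrt B>m$. Write $(p'',q'')$ for the other pair. Set
$$w=\min(p',q'),\quad M=\max(p',q'),\quad g=\lfloor w/2\rfloor,\quad b=\lfloor\log(M/w+1)\rfloor,\quad D=2^b.$$
We have $b\ge1$. We also have $w\ge2$, since the binomial coefficient exceeds $m$, and hence $w\le3g$. Moreover,
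$$\sqrt B\le\big(e(M/w+1)\big)^w\le2^{(b+3)w}\le2^{12gb}.$$
So $gb\ge(\log B)/24$. After adding isolated vertices, we may assume that $H$ has vertex set $[g]\times[b]$.

**Candidates.** Create $2g$ *blocks* $X_1,\dots,X_g,Y_1,\dots,Y_g$ of $D$ candidates each, and let $F$ be their union. Put $\ell=1$ if $p'\le q'$, and $\ell=D-1$ otherwise. Let $k_F=2g\ell$. Since $2g\le w$ and $2g(D-1)\le M$, we have
$$k_F\le p',\qquad |F|-k_F\le q'.$$
Divide the other candidates into a set $\mathit{In}$ of size $k-k_F\ge1$ and a set $\mathit{Out}$.

A committee is *standard* if $\mathit{In}\subseteq W\subseteq\mathit{In}\cup F$. It is *balanced* if it has exactly $\ell$ members in every block.

**The objective.** Let $\chi_c$ be the indicator of $c\in W$. Label the candidates of each block by the vectors in $\{\pm1\}^b$. For a vertex $(i,t)$ of $H$, define
$$\xi_{(i,t)}=\sum_{c\in X_i}c_t\chi_c,\qquad \zeta_{(i,t)}=\sum_{c\in Y_i}c_t\chi_c.$$
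Then set
$$Q(W)=\sum_{\{\alpha,\beta\}\in E(H)}(\xi_\alpha-\xi_\beta)(\zeta_\alpha-\zeta_\beta).$$
A *product* is a function
$$T(c,c',d,d')=(\chi_c-\chi_{c'})(\chi_d-\chi_{d'})$$
with distinct $c,c',d,d'\in F$. The negative of a product is again a product.

**Lemma 2.** *Over balanced choices from $F$, the maximum of $Q$ is $4\operatorname{mc}(H)$ and the minimum is $-4\operatorname{mc}(H)$. The function $Q$ is a sum of at most $m^4$ products, each having $c,c'$ in one block $X_i$ and $d,d'$ in one block $Y_{i'}$.*

*Proof.* In a balanced committee, the coordinates of $\xi$ or $\zeta$ that belong to a block form either the label of its only member or the negated label of its only non-member. So $\xi$ and $\zeta$ range independently over all sign vectors. An edge contributes at most $4$ in absolute value, and contributes nothing unless $\xi$ cuts it. Taking $\zeta=\pm\xi$ for a maximum cut $\xi$ attains both bounds.

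Pair the labels that differ only in coordinate $t$. This writes $\xi_{(i,t)}$ and $\zeta_{(i,t)}$ as sums of $D/2$ differences $\chi_c-\chi_{c'}$. Each of the at most $m^2$ edges then contributes $D^2$ products. ∎

**Rankings.** Call positions $a-1,a,a+1,a+2$ the *window*. The *chosen side* consists of the positions above the window if $(p',q')$ is the pair $(p,q)$, and of those below it otherwise. We fix the following layout once.

- The chosen side has $p'+q'-2$ positions. Of these, $|F|-4$ consecutive positions are *free slots*. The others hold $p'+1-k_F$ candidates of $\mathit{In}$ and $q'+1-(|F|-k_F)$ candidates of $\mathit{Out}$.
- The other side holds the remaining $p''-1$ candidates of $\mathit{In}$ and the remaining $q''-1$ candidates of $\mathit{Out}$.

A *layout ranking* places $F$ in the window and the free slots. Let $S_\sigma(W)$ be the score that a ranking $\sigma$ gives to $W$.

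**Lemma 3.** *Let $\sigma$ be a layout ranking whose window reads $d,c,c',d'$. Obtain $\sigma^c$ by exchanging $c$ and $c'$, obtain $\sigma^d$ by exchanging $d$ and $d'$, and obtain $\sigma^{cd}$ by making both exchanges. If $W$ has $y$ members above the window, then*
$$S_\sigma-S_{\sigma^c}-S_{\sigma^d}+S_{\sigma^{cd}}=\big(\omega_a(y+2)-\omega_a(y+1)\big)\,T(c,c',d,d'),\tag{3}$$
*where the right side is read as zero when $T=0$. If $W$ is standard, the right side equals $\kappa T(c,c',d,d')$.*

*Proof.* Exchanging $c$ and $c'$ changes only the prefix of length $a$. By (1),
$$S_\sigma-S_{\sigma^c}=(\chi_c-\chi_{c'})\,\omega_a(y+\chi_d+1),$$
$$S_{\sigma^d}-S_{\sigma^{cd}}=(\chi_c-\chi_{c'})\,\omega_a(y+\chi_{d'}+1).$$
Subtracting gives (3).

If $W$ is standard and $T\ne0$, then the window contains exactly two members. The chosen side contains $(k_F-2)+(p'+1-k_F)=p'-1$ members, and the other side contains $p''-1$. In either orientation, $y=p-1=j-1$. ∎

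Identity (3) removes every other bend of the rule exactly. It remains to simulate its two negative signs and to keep the winner balanced.

#### 5.2.1 DRCWD w.r.t. one or two candidate attributes

**Theorem 3.** *Let $\mu\in\{1,2\}$ and $\pi=0$. Suppose that we are given $m$, $k$, a bend of volume $B>m^2$, and a graph $H$ with at most $(\log B)/24$ vertices. In deterministic time $m^{O(1)}$, one can construct an instance with parameters $m,k$ and numbers $K$ and $\theta^*>0$ such that the optimum is $K+4\theta^*\operatorname{mc}(H)$.*

*Proof.* Fix $z_0\in\mathit{In}$ and put $Z=\mathit{Out}\cup\{z_0\}$. The first attribute has the following groups:

- each block, with bound $\ell$;
- each candidate of $\mathit{In}\setminus\{z_0\}$ alone, with bound $1$;
- the set $Z$, with bound $1$.

These bounds sum to $k$. So the feasible committees consist of a balanced choice from $F$, all of $\mathit{In}\setminus\{z_0\}$, and one $z\in Z$. If $\mu=2$, the second attribute has groups $X_1$ and $C\setminus X_1$, each with bound $1$. It excludes no further committee.

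For a feasible committee with $T\ne0$, the count in Lemma 3 gives
$$y=j-1+[z\text{ is above the window}]-[z_0\text{ is above the window}].$$
Hence the right side of (3) is $\theta(z)T$. The coefficient $\theta(z)$ depends only on $z$, and $\theta(z_0)=\kappa\ne0$.

Take one product in $Q$. Choose a layout ranking $\sigma$ for it in which every block that does not meet the window occupies consecutive positions. Call those blocks *ordinary*.

Fix a cyclic order on each block and on $Z$. A *rotation* is an element of $\mathbb Z_D^3\times\mathbb Z_{|Z|}$. Its four coordinates shift, respectively, the block of $c$, the block of $d$, all ordinary blocks simultaneously, and $Z$. There are at most $m^4$ rotations.

**Claim 1.** *For $\sigma'\in\{\sigma^c,\sigma^d\}$, the total score given by all rotations of $\sigma'$ is the same for all feasible committees.*

Fix a prefix of positions. It splits at most one ordinary block. The number of members in the prefix is therefore determined by the positions of at most four candidates. One is the member of $Z$. The others are the distinguished candidates of the two window blocks and of the split block, where the distinguished candidate is the only member if $\ell=1$ and the only non-member otherwise.

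Under a uniformly random rotation, these four positions are independent, and each is uniform among the positions of its group. So the distribution of the prefix count does not depend on the feasible committee. The claim follows from (1).

For each product in $Q$, add the voters $\sigma$ and $\sigma^{cd}$. Also add one voter for each non-identity rotation of $\sigma^c$, and one for each non-identity rotation of $\sigma^d$. By Claim 1 and (3), these voters give every feasible committee a constant plus $\theta(z)T$.

In total there are at most $2m^8$ voters, and $\mathtt f(W)=K+\theta(z)Q(W)$ on feasible committees. Evaluating one feasible committee determines $K$. By Lemma 2, the optimum is $K+4\theta^*\operatorname{mc}(H)$, where $\theta^*=\max_z|\theta(z)|>0$. ∎

#### 5.2.2 DRCWD w.r.t. more attributes or representation constraints

These cases are known [1–4]. We include a short proof to show that the rule plays no role.

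**Proposition 1.** *If $\mu\ge3$ or $\pi\ge1$, then $(\mu,\pi,\mathtt f)$-DRCWD is NP-hard for every decomposable $\mathtt f$.*

*Proof.* Let $\mu\ge3$ and $\pi=0$. Take an instance of 3-Dimensional Matching [18] with three ground sets of size $k$. Use the triples as candidates and their coordinates as attributes, and set all bounds to $1$. The feasible committees are the perfect matchings.

Let $\pi\ge1$. Take an instance of Vertex Cover with budget $k\ge2$, and use the vertices as candidates. For each edge, add a voter who ranks its endpoints first, followed by $k-2$ dummies private to that edge. She forms her own population, with bound $1$. Her first $k$ candidates form $W_P$, which is a winning committee for her by (1). A private dummy can always be replaced by an endpoint. So a feasible committee exists exactly when the graph has a vertex cover of size at most $k$.

Additional candidate attributes can consist of one group with bound $1$. Additional voter attributes can repeat the first. ∎

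#### 5.2.3 DRCWD w.r.t. the scoring function alone

**Theorem 4.** *Let $\mu=\pi=0$. Suppose that we are given $m$, $k$, a bend of volume $B>m^2$, price $R$ and resolution $\eta$, a graph $H$ with at most $(\log B)/24$ vertices, and an integer $i$. In randomized time $(R/\eta)^{O(1)}$, one can construct an election with parameters $m,k$ and a threshold. With probability at least $2/3$, the optimum reaches the threshold if and only if $\operatorname{mc}(H)\ge i$.*

*Proof.* We build a list of random voters whose expected score encodes $H$, and then sample from it.

**Step 1: Obtaining a likely step.** We first arrange that some step $(a',j')$ satisfies
$$\omega_{a'}(j')\,h_{a'}(j'-1)\Big/\binom mk\ \ge\ \delta,\qquad\text{where }\delta=\eta/R^3.\tag{4}$$
If the bend is low, a step attaining $\rho$ does so.

Suppose that the bend is high. By (2), this means that $qr\le(p+1)(u+1)$. If all voters put the same candidates in the last positions, and at least $k$ candidates remain above them, then some optimal committee avoids these candidates. If all voters put the same candidates in the first positions, and there are fewer than $k$ of them, then some optimal committee contains them. Both facts follow from (1) by exchanging candidates.

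In either case, the remaining positions carry a decomposable score whose steps and increments are inherited. The first operation decreases $u$ and the second decreases $p$. Neither changes $\kappa$ or the other three numbers.

If the chosen pair is $(p,q)$, decrease $u$; otherwise decrease $p$. Continue as long as that number stays positive and $qr\le(p+1)(u+1)$ remains true. At the end, $(p-1)(u-1)<qr$.

By (2), the function $h_a$ of the reduced election now has a maximum at $p-1$ or at $p$. Both $h_a(p-1)$ and $h_a(p)$ are therefore at least an $m^{-3}$ fraction of all its committees. One of the two steps at the bend has increment at least $|\kappa|=\eta$. This proves (4), since $R=m$.

The chosen pair is unchanged, so the same blocks encode $H$. From now on we work in the reduced election and reuse $m,k,a,j$ for its parameters. The removed candidates are restored at the end.

**Step 2: Rewarding one candidate.** Let a random voter rank $c$ first and the other candidates uniformly at random. By symmetry, her expected score is a constant plus $L\chi_c$. Here $L$ is the mean score of a set of $k$ positions that contains position $1$, minus the mean score of one that does not.

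Choose a uniformly random set of the second kind, and move a uniformly random member to position $1$. The result is a uniformly random set of the first kind, and no prefix count decreases.

The prefix count at $a'$ rises from $j'-1$ to $j'$ with probability at least
$$\frac{h_{a'}(j'-1)}{\binom mk}\cdot\frac{a'-j'+1}{a'}\cdot\frac{k-j'+1}{k}.$$
Indeed, the first two factors give the probability that a uniformly random set has count $j'-1$ and omits position $1$. The third is the probability that the moved member comes from below position $a'$. By (4), $L\ge\delta/m^2$.

**Step 3: Realizing a product.** For each ordered quadruple of distinct candidates of $F$, define a random layout ranking. It has that quadruple in the window and the rest of $F$ in uniformly random order in the free slots.

The sum of the expected scores over all quadruples is invariant under permutations of $F$, so it is constant on standard committees. Up to a constant, the negative of one such expected score is therefore the sum of all the others.

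Taking expectations in Lemma 3, we obtain at most $2m^4$ random voters whose expected total on standard committees is a constant plus $\kappa T$. By exchanging $c$ and $c'$ if necessary, we obtain $|\kappa|T$ instead.

**Step 4: Enforcing balance.** Let $P(W)$ count the pairs of members of $W$ that lie in a common block. A standard committee has $2g\ell$ members in $F$. By strict convexity, $P$ attains its minimum $P_0$ over standard committees exactly at the balanced ones.

Put $n_0=|F|-2$. Fix distinct $c,d\in F$, and let $o=k_F-\chi_c-\chi_d$. Sum $T(c,c',d,d')$ over all ordered pairs of distinct $c',d'\in F\setminus\{c,d\}$. On standard committees, the sum is
$$n_0(n_0-1)\chi_c\chi_d-(n_0-1)(\chi_c+\chi_d)\,o+o(o-1)=n_0(n_0+1)\chi_c\chi_d+K_1(\chi_c+\chi_d)+K_2,$$
where $K_1$ and $K_2$ depend only on $n_0$ and $k_F$.

Now sum over all pairs $\{c,d\}$ that lie in a common block. Each candidate of $F$ occurs $D-1$ times, so the linear terms add up to a constant. Thus $n_0(n_0+1)P$ is a constant plus a sum of at most $m^4$ products. Consequently, on standard committees,
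$$Q'=Q-(m^4+1)\,n_0(n_0+1)(P-P_0)$$
is a constant plus a sum of $m^{O(1)}$ products.

Since $|Q|\le m^4$, the function $Q'$ is negative on unbalanced standard committees. It equals $Q$ on balanced ones. Its maximum over standard committees is therefore $4\operatorname{mc}(H)$. By Step 3, a list of $\Lambda=m^{O(1)}$ random voters realizes a constant plus $|\kappa|Q'$ on standard committees.

**Step 5: Enforcing a standard committee.** The expected total of these $\Lambda$ voters varies by at most $\Lambda m^2$ over all committees. Let $A=\lceil\Lambda m^4/\delta\rceil+1$. Add $2A$ copies of the voter of Step 2 for each $c\in\mathit{In}$, and $A$ copies for each $c\in F$. They contribute a constant plus
$$AL\,\big(|W\cap\mathit{In}|+|W\cap(\mathit{In}\cup F)|\big).$$
This expression is maximal exactly on standard committees. On any other committee it is smaller by at least $AL>\Lambda m^2$.

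Let $\bar{\mathtt f}$ be the expected score of the whole list, and fix a balanced standard committee $W_0$. Then
$$\max_W\bar{\mathtt f}(W)-\bar{\mathtt f}(W_0)=|\kappa|\big(4\operatorname{mc}(H)-Q(W_0)\big).\tag{5}$$

**Step 6: Sampling.** The list has $\Lambda'=(R/\eta)^{O(1)}$ random voters. Replace each of them by $\nu=\lceil8\Lambda'm^5/\kappa^2\rceil$ independent samples. For a fixed $W$, Hoeffding's inequality [19] gives
$$\Pr\big[\,|\mathtt f(W)/\nu-\bar{\mathtt f}(W)|>|\kappa|/2\,\big]\le2\exp\Big(-\frac{\kappa^2\nu}{2\Lambda'm^4}\Big)\le2e^{-4m}.$$
There are at most $2^m$ committees. So with probability above $3/4$, all of them have error at most $|\kappa|/2$. This leaves room for the negligible error of sampling permutations with fair coins.

In that event, (5) shows that
$$\frac{\max_W\mathtt f(W)-\mathtt f(W_0)}{\nu|\kappa|}+Q(W_0)$$
is within $1$ of $4\operatorname{mc}(H)$. Hence the threshold $\mathtt f(W_0)+\nu|\kappa|\big(4i-2-Q(W_0)\big)$ has the required property. ∎

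### 5.3 Proof of Theorem 1

**Parts 1 and 4.** In Theorem 2 we have $B^*\le(nm^3)^{\tau_\mu(m)+1}$, which gives part 1. Under the hypothesis of part 4, we have $\log B^*\le(nm^3)^\varepsilon+O_\varepsilon(1)$ for every $\varepsilon>0$. This gives the stated running time. A polynomial reduction from Max-Cut would then contradict ETH\*.

For parts 2 and 3, note that the reductions of Theorems 3 and 4 take time at most $R^{c_0}$, where $c_0$ depends only on $\mathtt f$.

**Part 2.** Suppose that an algorithm runs in time $|\mathcal I|^{c_1+\varepsilon\tau_\mu(m)}$. Call a bend *suitable* if it attains $\tau=\tau_\mu(m)$ and $\tau\ge\max(3,1/\varepsilon,c_1/\varepsilon)$. A suitable bend satisfies $B\ge R^\tau>m^2$ and $m\le R\le B^\varepsilon$.

Since $\tau_\mu$ is unbounded, infinitely many integers $N$ equal $\lfloor(\log B)/24\rfloor$ for some suitable bend. Given a graph with such a number $N$ of vertices, we find a corresponding bend by searching all $m\le2^{24\varepsilon(N+1)}$. We then apply the reduction and run the assumed algorithm, which takes time at most
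$$R^{c_0(c_1+\varepsilon\tau)}\le R^{2c_0\varepsilon\tau}\le B^{2c_0\varepsilon}.$$
The total time is $2^{O(\varepsilon N)}$, with an implied constant depending only on $\mathtt f$. For small enough $\varepsilon$, this contradicts ETH\*.

**Part 3.** Given a graph with $N$ vertices, take a sufficiently large $m=N^{O(1)}$ with $m^\varepsilon\ge24N$. The hypothesis supplies a bend with $\log B\ge24N$ and $B>m^2$. Its price satisfies $R\le(\log B)^{1/\varepsilon}\le m^{1/\varepsilon}$. We can find a bend with these three properties in polynomial time. Theorem 3 or Theorem 4 is then a polynomial reduction from Max-Cut. ∎

## 6 Consequences for Specific Rules

Throughout this section, $\pi=0$ and $\mu\le2$.

### 6.1 Chamberlin–Courant Rules

Consider CC with one scoring vector $s$ for each $m$. Assume that $s_1>s_2$ for all $m$, or that $s_1=s_2$ for all $m$. Let $a^*$ be the least $a\ge2$ with $s_a>s_{a+1}$, and let $a^*=m$ if there is none. Put $t=m-a^*$.

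**Corollary 2.** *The following hold for CC.*

1. *Suppose that $\mu\ge1$ or $s_1>s_2$. The problem is solvable in time $2^t|\mathcal I|^{O(1)}$. It is polynomial if and only if $t=O(\log m)$. It is NP-hard if $t\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$.*
2. *Suppose that $\mu=0$ and $s_1=s_2$. The problem is solvable in time $|\mathcal I|^{O(1+\log m/\log(m/t))}$, and is trivial when $t=0$. It is polynomial if and only if $t\le m^{1-\varepsilon}$ for some $\varepsilon>0$ and all large $m$. It is NP-hard if $a^*\le m^{1-\varepsilon}$ for some $\varepsilon>0$ and all large $m$.*

*The two "only if" statements assume ETH\* and, when $\mu=0$, polynomially bounded integer vectors. The NP-hardness statements hold under deterministic reductions, with no bound on the scores.*

*Proof.* The bends are the pairs $(a,1)$ with $a\ge2$, $s_a>s_{a+1}$ and $2\le k\le m-a$. Their volumes are $a\binom{m-a}{k-1}\le m2^t$.

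*Part 1.* The algorithm is that of Theorem 2. If $s_1>s_2$, then the step $(1,1)$ gives $\rho\ge1/m$. So in this part all prices are at most $m^2$. For $t\ge2$ and $k=\lfloor t/2\rfloor+1$, the bend $(a^*,1)$ has volume at least $2^{\lfloor t/2\rfloor}$. Theorem 1 now gives everything except the deterministic NP-hardness for $\mu=0$.

For that case, take an instance of Vertex Cover on a cubic graph [20], with $N$ vertices and budget $k$. Choose $m=N^{O(1)}$ with $t\ge N$. The candidates are the vertices and $m-N\ge a^*$ dummies. For each edge, add two voters who rank its endpoints first, in the two possible orders, followed by $a^*-2$ dummies.

Every committee has score at most $ns_2+3k(s_1-s_2)$. Equality holds exactly when the committee consists of $k$ vertices and meets the first $a^*$ candidates of every voter. Such committees are exactly the vertex covers of size $k$.

*Part 2.* A voter gives the maximum score $s_1$ exactly when the committee meets her first $a^*$ candidates. A random committee fails to do so with probability $\binom tk/\binom mk\le(t/m)^k$. If $n(t/m)^k<1$, the method of conditional expectations finds a committee that gives every voter the maximum. Otherwise $m^k\le n^{\log m/\log(m/t)}$, and we try all committees.

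Suppose that no $\varepsilon>0$ satisfies $t\le m^{1-\varepsilon}$ for all large $m$. Then for each fixed $k\ge3$, infinitely many $m$ have $t\ge m^{1-1/k}$. For large such $m$,
$$\rho\ge\big((t-k)/m\big)^k\ge2^{-k}/m.$$
The bend $(a^*,1)$ then has price at most $2^km^2$ and volume at least $(t/k)^{k-1}\ge m^{k-2}/k^k$. So $\tau_0$ is unbounded, and Theorem 1(2) applies.

For NP-hardness, take a cubic graph on $N$ vertices and choose $m=N^{O(1)}$ with $m\ge2Na^*$. For each edge, add a voter who ranks its endpoints first, followed by $a^*-2$ private dummies. The score $ns_1$ is attainable exactly when there is a vertex cover of size at most $k$. ∎

This proves the claim in Example 1. It also shows that unconstrained CC with $\lfloor m/2\rfloor$-approval scores is solvable in time $|\mathcal I|^{O(\log m)}$ but, under ETH\*, not in polynomial time. Under that hypothesis, even CC rules do not divide into polynomial and NP-hard ones.

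### 6.2 OWA Rules with Borda Scores

**Corollary 3.** *Let $\gamma_j(i)=\lambda_j(m-i)$, where the nonnegative vector $\lambda$ depends only on $k$ and is nonconstant for all large $k$. The problem is NP-hard for $\mu\in\{1,2\}$. If moreover*
$$\max_j|\lambda_{j+1}-\lambda_j|\ge k^{-O(1)}\max_j\lambda_j,$$
*then it is NP-hard under randomized reductions for $\mu=0$.*

*Proof.* Choose $j$ maximizing $|\lambda_{j+1}-\lambda_j|$, and put $m=2k$. The bend $(2j,j)$ has $(p,q,r,u)=(j,j,k-j,k-j)$. It is high, and its volume is at least $2^k$. Under the additional hypothesis, its resolution is at least $k^{-O(1)}$. Apply Theorems 3 and 4. ∎

The additional hypothesis holds for the arithmetic, geometric and Hurwicz vectors with fixed parameters. So the corollary settles, under randomized reductions, the three Borda hardness entries left open in [7, Table 1].

### 6.3 Top-$k$-Counting Rules

Here a voter gives the score $\varphi_k(x_{v,k}(W))$. We assume that $\varphi_k$ is nondecreasing, integer-valued and polynomially bounded in $k$, with $\varphi_k(0)=0$. Let $d(k)=k-j$, where $j$ is the least index in $[k-1]$ with
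$$\varphi_k(j+1)-\varphi_k(j)\ne\varphi_k(j)-\varphi_k(j-1).$$
Put $d(k)=0$ if there is no such index.

**Corollary 4.** *Under ETH\*, the problem is polynomial if and only if $d$ is bounded. It is NP-hard if $d(k)\ge k^\varepsilon$ for some $\varepsilon>0$ and all large $k$, under randomized reductions when $\mu=0$.*

*Proof.* The rule is decomposable, with $\gamma_j(i)=(\varphi_k(j)-\varphi_k(j-1))[i\le k]$, and it is well scaled. Write $d=d(k)$. Every bend has volume at most $m^{2d}$.

If $d>0$ and $m\ge k^2+2k$, then $(k,k-d)$ is a high bend of volume at least $\binom{m-k}d$. Fixing $k$ and letting $m$ grow shows that $\tau_\mu$ is unbounded whenever $d$ is. Taking $k=\lfloor\sqrt m\rfloor-1$ gives $\log B\ge d\ge m^{\varepsilon/3}$ under the second hypothesis. Apply Theorem 1. ∎

For these counting functions, the tractability condition of [6] is therefore necessary under ETH\*. No convexity assumption is needed.

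## 7 Conclusion and Future Work

**Conclusion.** Where DiRe feasibility is easy, the complexity of a decomposable rule is determined by the volumes and prices of its bends. This holds under ETH\*, and for well-scaled rules when there are no attributes. The first candidate attribute can change a polynomial problem into an NP-hard one. The second never changes the optimal exponent by more than a constant factor.

**Future Work.** We do not know whether Theorem 4 can be derandomized, or whether the scaling assumption can be removed for $\mu=0$. Parts 3 and 4 of Theorem 1 leave NP-hardness undecided for rules whose behavior oscillates with $m$, although parts 1 and 2 still apply to them. Finally, the classification remains open for Monroe's rule and for committee scoring rules that are not decomposable.
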